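\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\HH}{\mathsf H}
\newcommand{\KK}{\mathbb K}
\newcommand{\F}{\mathbb F}
\newcommand{\first}{\operatorname{first}}
\newcommand{\last}{\operatorname{last}}

\title{\bf Finitely correlated processes:\\ bounded dimension, maximal quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
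\maketitle

\begin{abstract}
Spectral reconstruction describes a sequential device by a linear model of finite dimension. We ask whether this dimension bounds the size of a quantum memory that reproduces the device approximately. For devices that receive quantum inputs, it gives no bound at all. We construct a time-homogeneous process of fixed dimension, which takes two qubits and a classical command per step and has classical outputs. Reproducing $n+1$ steps with error below $1/16$ takes exactly $2n$ qubits of memory, even if classical memory is free. Moreover, the whole input can be recovered from the memory of any sufficiently accurate simulator. Linearly many qubits are needed at every fixed error below one. A second process, of dimension four, needs $\log_2 t+O(1)$ qubits for $t$ steps at small constant error. Linear models of both processes can be learned from $O(t^2)$ experiments of bounded length. The main tool is an uncertainty relation for a fixed hash function, computed by a finite automaton from single-qubit measurements in two conjugate bases. The linear lower bound survives heralded loss at any rate below one, but not depolarizing noise at a constant rate. Quantum inputs are essential to the argument, which gives no lower bound for finitely correlated states.
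\end{abstract}

\section{Introduction}

The memory of a sequential device has two natural measures of size. One is the dimension of the smallest linear model that predicts its behaviour. This is the rank of a Hankel matrix, or the bond dimension of a matrix product operator, and it is accessible to tomography. The other is the number of qubits that a machine must carry from one step to the next in order to behave in the same way. A memory of $q$ qubits gives a linear model of dimension at most $4^q$. This paper is about the converse.

Fanizza, Galke, Lumbreras, Rouz\'e and Winter~\cite{FGLRW} proved that the linear model of a finitely correlated state~\cite{FNW} can be learned stably. Their analysis treats the memory as an operator system, that is, as a system of a general probabilistic theory. They ask how to pass from the learned model to a quantum one, and what physical significance should be given to models without a finite quantum memory. They also note that they know no such example that is properly non-commutative. The known examples~\cite{FLW} are classical processes, and what fails for them is exact realization. An experiment of finite length and precision tests only approximate realization, so it matters whether the gap survives approximation.

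We settle this question for devices with quantum inputs, known as channels with memory, strategies, combs or process tensors~\cite{KW,GW,CDP,Pollock}. In this setting the bond dimension is often used as an estimate of the size of an effective environment~\cite{Luchnikov}. We prove the following.

\begin{itemize}
\item There is a fixed process of finite dimension whose simulation with error below $1/16$ cannot save even one qubit over storing the entire input. Each of its outputs is a classical string of bounded length. The failure of smaller memories is detected by sending product states of single qubits.
\item The required memory is linear in time for every fixed error below one. For errors below $1/16$ it stays linear under heralded loss at any rate below one. No lattice environment with local dynamics of bounded depth per step approximates the process over long times.
\item Unbounded quantum memory at small constant error occurs already in dimension four, the linear dimension of a single qubit.
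\end{itemize}

The stability argument of~\cite{FGLRW} extends to processes, so these examples are easy to learn as linear models. They have no small quantum model for a learner to find.

The process is a delayed-choice experiment. Qubits arrive one step at a time. At a moment of the user's choosing, the device is told one of two conjugate bases, and must report a short hash of the outcomes of measuring all the qubits in that basis. A linear model can run two finite automata side by side, one for each basis. We show that a quantum machine has to keep the qubits.

\subsection{Background and related work}

The exact quantum realization problem was studied in~\cite{FNW,MW,FLW}. An exact separation between matrix product density operators and their local purifications appears in~\cite{DSPC}. Quantum memory cost with free classical memory was defined for combs in~\cite{Bisio}. Recent work bounds the memory of a process from below by ranks or by temporal correlations~\cite{Liu,Zambon}. In our examples the operator Schmidt rank between past and future stays bounded while the memory diverges.

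The closest predecessor is the work of Ballester, Wehner and Winter on discrimination with post-measurement information~\cite{BWW}. They show that one stored qubit suffices to compute a Boolean function in either of two bases. They also give three bases for which perfect success requires storing everything. The related problem of compressing a system relative to a set of measurements is studied in~\cite{BRW,Ioannou}. These works concern a single round, without requiring that the measurements have a sequential description of bounded dimension. In the bounded quantum storage model~\cite{DFSS}, robust bounds are obtained with a randomly chosen hash function, whose description grows with the input. We need one fixed hash function, computed by one finite automaton for all input lengths.

Aharonov et al.~\cite{AHLNSV} used quantum expanders to certify arbitrarily large entanglement with bounded communication. Our passage from a spectral gap to a memory bound follows their idea, combined with an inequality of Barnum and Knill~\cite{BK}. Expanders are also known to obstruct the embedding of low-dimensional operator spaces into small matrix algebras~\cite{Pisier}. Our proof of the gap adapts the ping-pong argument behind Margulis expanders and relative property (T) over polynomial rings~\cite{Margulis,Shalom}. A different quantum version of Margulis's construction is given in~\cite{GE}. The new ingredient here is a pair of product measurements, each followed by a finite automaton, that has such a gap uniformly in the length of the input.

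\section{Results}

\subsection{Models for finitely correlated processes}

Let $A$ and $B$ be finite-dimensional input and output systems. A \emph{process} is a family of channels $\Lambda_t$ from $A^{\otimes t}$ to $B^{\otimes t}$ that is causal:
\[
\Tr_{B_t}\circ\,\Lambda_t=\Lambda_{t-1}\otimes\Tr_{A_t}.
\]

\begin{definition}
A process is \emph{finitely correlated}, of dimension at most $m$, if there are a row vector $\rho\in\mathbb R^m$, a column vector $e\in\mathbb R^m$, and a bilinear map $\KK$ from pairs of Hermitian operators to real $m\times m$ matrices, such that for every $t$
\[
\Tr\big[(O_1\otimes\dots\otimes O_t)\,\Lambda_t(\sigma_1\otimes\dots\otimes\sigma_t)\big]
=\rho\,\KK(\sigma_1,O_1)\cdots\KK(\sigma_t,O_t)\,e .
\]
\end{definition}

By linearity, this formula also determines the response to entangled and adaptive inputs.

A \emph{quantum model} for $t$ steps is a sequence of channels from $M_{j-1}\otimes A$ to $M_j\otimes B$, for $1\le j\le t$, with $M_0$ and $M_t$ trivial. It \emph{uses $q$ qubits} if every $M_j$ consists of at most $q$ qubits and a classical register of arbitrary finite size. The channels may depend on $j$ and $t$, and their complexity is unrestricted.

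A \emph{tester} interacts with a process for $t$ steps, possibly using a quantum memory of its own, and then accepts or rejects. The \emph{error} of a model is the largest difference, over all testers, between the acceptance probabilities for the model and for the process.

\begin{definition}
$Q(t,\epsilon)$ is the least number of qubits used by a quantum model for $t$ steps with error at most $\epsilon$.
\end{definition}

\subsection{A process with a delayed choice of basis}

Fix an integer $k\ge4$. For $x,y\in\F_2^n$ define the $3k$-bit hash
\begin{equation}\label{eq:hash}
h(x,y)=\Big(x_1,\dots,x_k;\ \ y_{n-k+1},\dots,y_n;\ \ \sum_i x_iy_{i-1},\ \dots,\ \sum_i x_iy_{i-k}\Big).
\end{equation}
Sums are modulo two, and bits with an index outside $\{1,\dots,n\}$ are zero. An automaton with at most $(k+1)8^k$ states computes $h$ while reading $(x_1,y_1),(x_2,y_2),\dots$. It stores the current hash and a counter that stops at $k$.

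A \emph{block} of length $n$ consists of $n$ pairs of qubits, arranged in an upper and a lower track. It can be measured in two ways:
\begin{itemize}
\item in \emph{basis $0$}, Pauli $X$ measurements on the upper track give $x$, and Pauli $Z$ measurements on the lower track give $y$;
\item in \emph{basis $1$}, the roles of the two tracks are exchanged.
\end{itemize}

\begin{definition}
The process $\HH_k$ starts with an empty block. At each step it receives a pair of qubits and one of three classical commands.
\begin{itemize}
\item On \textsf{feed}, it appends the pair to the block and outputs a blank.
\item On \textsf{query $\theta$}, where $\theta\in\{0,1\}$, it discards the pair, measures the block in basis $\theta$, outputs $h(x,y)$, and empties the block.
\end{itemize}
\end{definition}

Our lower bounds use the following tester, which needs no quantum memory.

\begin{center}
\fbox{\begin{minipage}{0.85\linewidth}
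\textsf{Test}$(n)$
\begin{enumerate}
\item Choose $\theta\in\{0,1\}$ and $x,y\in\F_2^n$ uniformly.
\item Feed the product state of $n$ pairs that has outcome $(x,y)$ in basis $\theta$.
\item Send \textsf{query $\theta$}, and accept if the answer is $h(x,y)$.
\end{enumerate}
\end{minipage}}
\end{center}

The process $\HH_k$ passes this test with certainty.

\subsection{Main theorems}

\begin{theorem}\label{thm:main}
For each $k\ge4$, the process $\HH_k$ is finitely correlated, of dimension at most $2(k+1)8^k$. For all $n\ge1$ the following hold.
\begin{enumerate}
\item[(a)] Suppose that a quantum model for $n+1$ steps has error at most $\epsilon$. After $n$ \textsf{feed} commands, a channel acting on its memory recovers all $2n$ input qubits with entanglement fidelity at least $1-8\epsilon$. Moreover,
\[
Q(n+1,\epsilon)=2n\qquad\text{for }0\le\epsilon<\tfrac1{16}.
\]
\item[(b)] If $0\le\epsilon<\frac12-2^{-k/4}$, then $Q(n+1,\epsilon)>2n-4k$.
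\item[(c)] If $r\ge1$ is an integer and $0\le\epsilon<1-(15/16)^r$, then $Q(r(n+1),\epsilon)\ge2n$. In particular, $Q(t,\epsilon)=\Theta(t)$ for every fixed $\epsilon<1$.
\end{enumerate}
\end{theorem}

A device with no quantum memory passes \textsf{Test}$(n)$ with probability at least $1/2$, by guessing the basis in advance. The proof of (b) shows that storing all but $4k$ of the qubits raises this to at most $1/2+2^{-k/4}$.

The next statement describes the effect of imperfections and of locality.

\begin{corollary}\label{cor:noise}
Fix $k\ge4$.
\begin{enumerate}
\item[(a)] Suppose that each fed pair is lost independently with fixed probability $p<1$, and that the output of that step reports the loss. For fixed $0<\epsilon<1/16$, the resulting process has
\[
Q(n+1,\epsilon)=2(1-p)n+O(n^{2/3}).
\]
\item[(b)] Suppose that each input, including its command, is replaced independently by the maximally mixed input with probability $\delta>0$. For $0<\epsilon<1/32$ and $t\ge1/(32\delta)$, the resulting process has
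\[
2\Big\lfloor\frac1{32\delta}\Big\rfloor-2\ \le\ Q(t,\epsilon)\ \le\ 2\Big\lceil\frac{3}{2\delta}\ln\frac t\epsilon\Big\rceil .
\]
\item[(c)] Consider environments on a graph of bounded degree, with bounded site dimension and any initial state. Let inputs and outputs be exchanged at one site, and let each step be a nearest-neighbour circuit of channels of bounded depth. As a model for $t$ steps of $\HH_k$, every such environment has error $1-e^{-\Omega(t)}$.
\end{enumerate}
The processes in (a) and (b) satisfy the same dimension bound as $\HH_k$.
\end{corollary}

The dimension in Theorem~\ref{thm:main} is a large constant. A logarithmic divergence needs only dimension four.

\begin{theorem}\label{thm:four}
There are a constant $\epsilon_0>0$ and a finitely correlated process of dimension at most four, with one input qubit and one classical command per step, such that
\[
\log_2t-1\le Q(t,\epsilon)\le\lceil\log_2t\rceil
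\qquad\text{for all }t\ge2\text{ and }0\le\epsilon\le\epsilon_0 .
\]
\end{theorem}

Finally, none of this obstructs learning a linear model. Choose a finite alphabet of pairs $(\sigma,O)$, with $\sigma$ a state and $0\le O\le I$, such that the operators $\sigma\otimes O$ form a basis of the Hermitian operators. For a word $w$, let $p(w)$ be the probability of observing its effects when its states are sent to a freshly started device. If the process is finitely correlated, the Hankel matrix $(p(uv))_{u,v}$ has finite rank. Fix words $u_i,v_j$ such that $\Omega=(p(u_iv_j))_{ij}$ is an invertible submatrix of that rank. The next statement adapts the error propagation bound of~\cite{FGLRW}.

\begin{proposition}\label{prop:learn}
Given these words, $O(t^2/\epsilon^2)$ experiments of length independent of $t$ yield, with probability at least $0.99$, a linear model that predicts the acceptance probability of every $t$-step tester to within $\epsilon\in(0,1)$. The implied constant depends only on the alphabet, the size of $\Omega$ and $\|\Omega^{-1}\|$.
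\end{proposition}

\begin{remark}
The hash has to be nonlinear. A linear hash of bounded length would ask for boundedly many Pauli observables. They generate an algebra of bounded dimension, so boundedly many qubits would suffice at the time of the query. A hash of one bit would fail for a similar reason~\cite{BWW}.
\end{remark}

\section{Mathematical tools and overview of proofs}

\subsection{Why the dimension is finite}

On product inputs, each basis defines an ordinary hidden Markov model, whose hidden state is the state of the hashing automaton. The linear model keeps one probability vector for each basis, and consults the appropriate one when a query arrives. The two vectors describe incompatible measurements. This causes no inconsistency, since only one of them is read for any given block.

\subsection{An uncertainty relation for the hash}

Let $R$ be a block of length $n$, and put $N=4^n$. Write $\Pi^\theta_z$ for the projector onto hash value $z$ in basis $\theta$. The maps
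\[
\cP_\theta(\xi)=\sum_z\Pi^\theta_z\,\xi\,\Pi^\theta_z,
\qquad
\cT(\xi)=\Tr(\xi)\,\frac IN
\]
are orthogonal projections for the Hilbert--Schmidt inner product. Our main estimate is
\begin{equation}\label{eq:angle}
\|\cP_0\cP_1-\cT\|_{2\to2}\le2^{1-k/2}\qquad\text{for every }n .
\end{equation}
Complete measurements in the two bases would give zero on the left. In this norm, then, a hash of bounded length disturbs the system almost as much as a complete measurement does.

To prove~\eqref{eq:angle}, we expand in Pauli operators. Measuring a quadratic bit of the hash amounts to applying, with probability $1/2$, a layer of CNOT gates between shifted tracks. Such a layer moves the boundary of the support of a Pauli operator on one track past the boundary on the other. The two bases do this in opposite ways, so no operator other than a multiple of the identity is nearly fixed by both. The linear bits of the hash handle the operators that reach an end of the block.

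\subsection{From the uncertainty relation to memory}

Feed the device halves of maximally entangled pairs, and let $R$ hold the other halves. Let $E$ purify the joint state of $R$ and the memory. If the memory can predict the hash in basis $\theta$, then $\sqrt{\rho_{RE}}$ is nearly fixed by $\cP_\theta$. If this holds for both bases, then~\eqref{eq:angle} forces $R$ to be nearly independent of $E$. Uhlmann's theorem then places the entire input in the memory.

\section{Conclusions}

For processes with quantum inputs, a linear model of fixed dimension can describe a device whose accurate quantum implementations must store everything they receive. The matrix product description of such a device cannot be replaced by a small physical environment, even approximately. This gives an operational reason to allow general operator systems as memories when learning, as is done in~\cite{FGLRW}.

Our argument does not extend to states. A source that produces the basis $\theta$ as one of its own outputs can choose it in advance, and then the obstruction disappears. We have also not determined the least dimension in which linear memory occurs, or whether dimension three allows unbounded memory.

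\begin{thebibliography}{99}\small
\bibitem{FGLRW} M.~Fanizza, N.~Galke, J.~Lumbreras, C.~Rouz\'e, A.~Winter. Learning finitely correlated states: stability of the spectral reconstruction. arXiv:2312.07516.
\bibitem{FNW} M.~Fannes, B.~Nachtergaele, R.~F.~Werner. Finitely correlated states on quantum spin chains. \emph{Commun. Math. Phys.} 144, 1992.
\bibitem{FLW} M.~Fanizza, J.~Lumbreras, A.~Winter. Quantum theory in finite dimension cannot explain every general process with finite memory. \emph{Commun. Math. Phys.} 405, 2024.
\bibitem{KW} D.~Kretschmann, R.~F.~Werner. Quantum channels with memory. \emph{Phys. Rev. A} 72, 2005.
\bibitem{GW} G.~Gutoski, J.~Watrous. Toward a general theory of quantum games. \emph{STOC}, 2007.
\bibitem{CDP} G.~Chiribella, G.~M.~D'Ariano, P.~Perinotti. Theoretical framework for quantum networks. \emph{Phys. Rev. A} 80, 2009.
\bibitem{Pollock} F.~A.~Pollock, C.~Rodr\'iguez-Rosario, T.~Frauenheim, M.~Paternostro, K.~Modi. Non-Markovian quantum processes: complete framework and efficient characterization. \emph{Phys. Rev. A} 97, 2018.
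\bibitem{Luchnikov} I.~A.~Luchnikov, S.~V.~Vintskevich, H.~Ouerdane, S.~N.~Filippov. Simulation complexity of open quantum dynamics: connection with tensor networks. \emph{Phys. Rev. Lett.} 122, 2019.
\bibitem{MW} A.~Monr\`as, A.~Winter. Quantum learning of classical stochastic processes: the completely positive realization problem. arXiv:1412.3634.
\bibitem{DSPC} G.~De las Cuevas, N.~Schuch, D.~P\'erez-Garc\'ia, J.~I.~Cirac. Purifications of multipartite states: limitations and constructive methods. \emph{New J. Phys.} 15, 2013.
\bibitem{Bisio} A.~Bisio, G.~M.~D'Ariano, P.~Perinotti, M.~Sedl\'ak. Memory cost of quantum protocols. \emph{Phys. Rev. A} 85, 2012.
\bibitem{Liu} C.~Liu, A.~Yosifov, X.~Wang, Z.~Liu, J.~Sun. Memory dimension detection in open quantum dynamics via pseudo-control. arXiv:2609.40281.
\bibitem{Zambon} G.~Zambon, D.~O.~Soares-Pinto. Quantifying and bounding spatiotemporal correlations in quantum noise. arXiv:2609.17870.
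\bibitem{BWW} M.~A.~Ballester, S.~Wehner, A.~Winter. State discrimination with post-measurement information. \emph{IEEE Trans. Inf. Theory} 54, 2008.
\bibitem{BRW} A.~Bluhm, L.~Rauber, M.~M.~Wolf. Quantum compression relative to a set of measurements. \emph{Ann. Henri Poincar\'e} 19, 2018.
\bibitem{Ioannou} M.~Ioannou, P.~Sekatski, S.~Designolle, B.~D.~M.~Jones, R.~Uola, N.~Brunner. Simulability of high-dimensional quantum measurements. \emph{Phys. Rev. Lett.} 129, 2022.
\bibitem{DFSS} I.~Damg{\aa}rd, S.~Fehr, L.~Salvail, C.~Schaffner. Cryptography in the bounded quantum-storage model. \emph{FOCS}, 2005.
\bibitem{AHLNSV} D.~Aharonov, A.~W.~Harrow, Z.~Landau, D.~Nagaj, M.~Szegedy, U.~Vazirani. Local tests of global entanglement and a counterexample to the generalized area law. \emph{FOCS}, 2014.
\bibitem{BK} H.~Barnum, E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{J. Math. Phys.} 43, 2002.
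\bibitem{Pisier} G.~Pisier. Quantum expanders and geometry of operator spaces. \emph{J. Eur. Math. Soc.} 16, 2014.
\bibitem{Margulis} G.~A.~Margulis. Explicit constructions of concentrators. \emph{Probl. Peredachi Inf.} 9, 1973.
\bibitem{Shalom} Y.~Shalom. Bounded generation and Kazhdan's property (T). \emph{Publ. Math. IH\'ES} 90, 1999.
\bibitem{GE} D.~Gross, J.~Eisert. Quantum Margulis expanders. \emph{Quantum Inf. Comput.} 8, 2008.
\bibitem{TH} B.~M.~Terhal, P.~Horodecki. Schmidt number for density matrices. \emph{Phys. Rev. A} 61, 2000.
\bibitem{BCH} D.~Bacon, I.~L.~Chuang, A.~W.~Harrow. Efficient quantum circuits for Schur and Clebsch--Gordan transforms. \emph{Phys. Rev. Lett.} 97, 2006.
\bibitem{BG} J.~Bourgain, A.~Gamburd. A spectral gap theorem in $SU(d)$. \emph{J. Eur. Math. Soc.} 14, 2012.
\end{thebibliography}

\appendix
\section*{Appendix}

The proofs are arranged as follows.
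\begin{itemize}
\item Appendix~\ref{app:prelim} lists standard facts and gives the realization of $\HH_k$.
\item Appendix~\ref{app:angle} proves the uncertainty relation.
\item Appendices~\ref{app:memory} and~\ref{app:noise} prove Theorem~\ref{thm:main} and Corollary~\ref{cor:noise}.
\item Appendix~\ref{app:four} treats dimension four, and Appendix~\ref{app:learn} treats learning.
\end{itemize}

\section{Preliminaries}\label{app:prelim}

\subsection{Notation and standard facts}

All Hilbert spaces carrying states are finite-dimensional. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Norms of maps on operators are the induced $2\to2$ norms, which are unchanged by tensoring with an identity map. We use the same symbol for a map on $R$ and for its extension to $RE$. The fidelity of a state $\omega$ with a unit vector $\Phi$ is $\bra\Phi\omega\ket\Phi$. Entanglement fidelity refers to a maximally entangled input.

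We use three standard facts.
\begin{enumerate}
\item[(F1)] Orthogonal projections satisfy $\|P+P'\|\le1+\|PP'\|$.
\item[(F2)] (Uhlmann.) Given purifications of states $\omega$ and $\omega'$, there is an isometry between the purifying systems, after enlarging the second if necessary, that makes their overlap at least $\Tr(\sqrt\omega\sqrt{\omega'})$.
\item[(F3)] A state has \emph{Schmidt number} at most $D$ if it is a mixture of pure states of Schmidt rank at most $D$. Local channels preserve this property. The fidelity of such a state with a maximally entangled vector of rank $N$ is at most $D/N$~\cite{TH}.
\end{enumerate}
If $M$ consists of $q$ qubits and a classical register, then every state on $RM$ has Schmidt number at most $2^q$. This follows by conditioning on the classical register.

\subsection{A realization of $\HH_k$}

\begin{lemma}\label{lem:real}
$\HH_k$ is a finitely correlated process of dimension at most $2(k+1)8^k$.
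\end{lemma}

\begin{proof}
The definition of $\HH_k$ describes a physical procedure, so it gives a causal family of channels. The command is a three-level system measured on arrival.

Let $\Sigma$ be the state set of the hashing automaton, and let $d_*\in\mathbb R^\Sigma$ be the indicator of its initial state. For bits $x,y$, let $T_{xy}$ be its transition matrix, acting on row vectors. Let $P^\theta_{xy}$ be the two-qubit projector for outcome $(x,y)$ in basis $\theta$.

The memory space is $\mathbb R^\Sigma\oplus\mathbb R^\Sigma$. Put $\rho=(d_*,d_*)$, and let $e$ sum the entries of the first component. Feeding an operator $\sigma$, with blank output, acts by
\[
v_\theta\longmapsto\sum_{x,y}\Tr(\sigma P^\theta_{xy})\,v_\theta T_{xy}\qquad(\theta=0,1).
\]
A query in basis $\theta$, with input $\sigma$ and output $z$, acts by
\[
(v_0,v_1)\longmapsto\Tr(\sigma)\Big(\sum_{s\in\Sigma\text{ with hash }z}v_\theta(s)\Big)(d_*,d_*).
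\]
All other combinations of command and output act as zero. These maps are linear in $\sigma$.

For product input states, induction shows that $v_\theta(s)$ is the probability of the outputs so far, multiplied by the probability that measuring the current block in basis $\theta$ leads the automaton to $s$. Applying $e$ therefore gives the probability of the outputs.
\end{proof}

\section{The uncertainty relation}\label{app:angle}

\begin{theorem}\label{thm:angle}
For all $n,k\ge1$, we have $\|\cP_0\cP_1-\cT\|\le\lambda$, where $\lambda=2^{1-k/2}$.
\end{theorem}

\begin{proof}
Write computational basis vectors as $\ket{a,b}$, with $a\in\F_2^n$ on the upper track and $b\in\F_2^n$ on the lower track. Let $S$ be the shift $(Sb)_i=b_{i-1}$, with $b_0=0$.

\emph{Step 1: $\cP_0$ as a group average.} Attach to each bit of the hash in basis $0$ the observable $(-1)^{\text{bit}}$. The linear bits give $X$ on the first $k$ upper qubits and $Z$ on the last $k$ lower qubits. A CNOT gate has eigenvalue $(-1)^{xy}$ when its target has $X$ outcome $x$ and its control has $Z$ outcome $y$. Hence the $j$-th quadratic bit gives the unitary $\ket{a,b}\mapsto\ket{a+S^jb,b}$. The products of these unitaries are
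\[
C_f\ket{a,b}=\ket{a+f(S)b,b},\qquad f(u)=f_1u+\dots+f_ku^k\in\F_2[u].
\]
Dephasing with respect to commuting sign observables is the same as averaging conjugation over all their products. Therefore
\begin{equation}\label{eq:avg}
\cP_0=\Big(2^{-k}\sum_f\operatorname{Ad}C_f\Big)\circ\mathcal D,
\end{equation}
where $\operatorname{Ad}C(\xi)=C\xi C^\dagger$, and $\mathcal D$ is dephasing with respect to the linear bits.

\emph{Step 2: the action on Pauli operators.} The operators
\[
W(a,b,\alpha,\beta)=(X^a\otimes X^b)(Z^\alpha\otimes Z^\beta)
\]
form an orthogonal basis, and
\begin{equation}\label{eq:pauli}
C_f\,W(a,b,\alpha,\beta)\,C_f^\dagger=W\big(a+f(S)b,\ b,\ \alpha,\ \beta+f(S)^{\mathsf T}\alpha\big).
\end{equation}
The map $\mathcal D$ fixes $W(a,b,\alpha,\beta)$ if $\alpha_i=0$ for all $i\le k$ and $b_i=0$ for all $i>n-k$. Otherwise it sends this operator to zero.

\emph{Step 3: a set that every nonzero $f$ leaves.} Let $\first(v)$ and $\last(v)$ be the first and last positions where $v$ is nonzero. Set $\first(0)=+\infty$ and $\last(0)=-\infty$. Let $L$ consist of the Pauli operators of the following two types:
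\begin{align*}
\text{(I)}&\quad(\alpha,\beta)\ne0\ \text{ and }\ \first(\alpha)\le\first(\beta);\\
\text{(II)}&\quad(\alpha,\beta)=0,\quad(a,b)\ne0\ \text{ and }\ \last(b)\ge\last(a).
\end{align*}
Suppose that $W\in L$ is fixed by $\mathcal D$, and that $f\ne0$ has degree $j$, so $1\le j\le k$. We claim that $C_fWC_f^\dagger\notin L$.

In type (I), $\alpha\neq0$ and $\first(\alpha)>k$. For $l\le k$, the vector $(S^{\mathsf T})^l\alpha$ starts at position $\first(\alpha)-l$. So $f(S)^{\mathsf T}\alpha$ starts at $\first(\alpha)-j$, strictly before both $\alpha$ and $\beta$. By~\eqref{eq:pauli}, the new $\beta$ starts strictly before $\alpha$.

In type (II), $b\ne0$ and $\last(b)\le n-k$. So $f(S)b$ ends at $\last(b)+j$, strictly after both $b$ and $a$. The new $a$ ends strictly after $b$, while $(\alpha,\beta)$ remains zero. This proves the claim.

Let $\mathcal J$ be the projection onto the span of $L$. By the claim, only $f=0$ contributes when~\eqref{eq:avg} is compressed to this span. Thus $\mathcal J\cP_0\mathcal J=2^{-k}\mathcal D\mathcal J$, and
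\[
\|\cP_0\mathcal J\|^2=\|\mathcal J\cP_0\mathcal J\|\le2^{-k}.
\]

\emph{Step 4: the other basis.} Exchanging the tracks turns $\cP_0$ into $\cP_1$. It turns $L$ into a set that contains every non-identity Pauli operator outside $L$. Hence the projection $\mathcal J'=\operatorname{id}-\cT-\mathcal J$ satisfies $\|\mathcal J'\cP_1\|\le2^{-k/2}$. Since $\cP_0\cT\cP_1=\cT$,
\[
\|\cP_0\cP_1-\cT\|=\|\cP_0\mathcal J\cP_1+\cP_0\mathcal J'\cP_1\|\le2\cdot2^{-k/2}.\qedhere
\]
\end{proof}

\section{Memory bounds}\label{app:memory}

\subsection{Guessing and recovery}

Part (i) of the next lemma is a form of the Barnum--Knill inequality~\cite{BK}.

\begin{lemma}\label{lem:guess}
Let $\Psi$ be a pure state on $RME$, where $R$ has any dimension $N$. Put $\xi=\sqrt{\rho_{RE}}$ and $F=\|\cT\xi\|_2^2$.
\begin{enumerate}
\item[(i)] Let $\{\Pi_z\}$ be a projective measurement on $R$ with dephasing map $\cP$, and let $\{O_z\}$ be a POVM on $M$. The probability that their outcomes agree is at most $\|\cP\xi\|_2$.
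\item[(ii)] Some channel on $M$ produces a system whose joint state with $R$ has fidelity at least $F$ with the maximally entangled vector.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The operators $\Tr_M(O_z\ket\Psi\bra\Psi)$ are positive and sum to $\xi^2$. They therefore equal $\xi G_z\xi$, with $G_z\ge0$ and $\sum_zG_z\le I$. The form $(U,V)\mapsto\Tr(U\xi V\xi)$ is positive semidefinite on Hermitian operators. By Cauchy--Schwarz, the probability of agreement satisfies
\[
\sum_z\Tr(\Pi_z\xi G_z\xi)\le
\Big(\sum_z\Tr(\Pi_z\xi\Pi_z\xi)\Big)^{1/2}
\Big(\sum_z\Tr(G_z\xi G_z\xi)\Big)^{1/2}.
\]
The first factor is $\|\cP\xi\|_2$. The second is at most one, because $\Tr(G_z\xi G_z\xi)\le\Tr(\xi G_z\xi)$.

(ii) We have $\cT\xi=\sqrt F\,\sqrt{(I/N)\otimes\sigma_E}$ for some state $\sigma_E$. Since $\cT$ is an orthogonal projection,
\[
\Tr\big(\xi\sqrt{(I/N)\otimes\sigma_E}\big)=\sqrt F .
\]
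The state $(I/N)\otimes\sigma_E$ is purified by the product of a maximally entangled vector and a purification of $\sigma_E$. Apply (F2) on $M$, and discard the system that purifies $\sigma_E$.
\end{proof}

From now on $R$ is a block of length $n$, $N=4^n$ and $k\ge4$. Given a state on $RM$ and two POVMs $\{O^\theta_z\}$ on $M$, let $g_\theta$ be the expectation of $\sum_z\Pi^\theta_z\otimes O^\theta_z$. Put $g=(g_0+g_1)/2$. The next lemma makes no assumption on the marginal of $R$.

\begin{lemma}\label{lem:core}
For every state on $RM$ and every such pair of POVMs:
\begin{enumerate}
\item[(i)] a channel on $M$ recovers the maximally entangled vector with fidelity at least $4g^2-3$;
\item[(ii)] if the Schmidt number is at most $N/2$, then $g\le15/16$;
\item[(iii)] if the Schmidt number is at most $2^{-4k}N$, then $g\le\frac12+2^{-k/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Purify the state, and define $\xi$ and $F$ as in Lemma~\ref{lem:guess}. The maps $\cP_\theta-\cT$ are orthogonal projections with product $\cP_0\cP_1-\cT$. By Theorem~\ref{thm:angle} and (F1), their sum has norm at most $1+\lambda\le3/2$. Lemma~\ref{lem:guess}(i) gives
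\[
2g^2\le g_0^2+g_1^2\le\langle\xi,(\cP_0+\cP_1)\xi\rangle\le2F+\tfrac32(1-F).
\]
Thus $F\ge4g^2-3$, and Lemma~\ref{lem:guess}(ii) applies.

(ii) By (i) and (F3), $4g^2-3\le1/2$. Hence $g\le\sqrt{7/8}<15/16$.

(iii) By linearity we may take a pure state $\Psi$ on $RM$ of Schmidt rank at most $2^{-4k}N$. Appending ancillas to $M$ makes both POVMs projective without changing this rank. Then $A_\theta=\sum_z\Pi^\theta_z\otimes O^\theta_z$ is a projector, and $g_\theta=\|A_\theta\Psi\|^2$. We may assume $g_0>0$, since otherwise $g\le1/2$.

Consider the unit vector $\Psi'=A_0\Psi/\sqrt{g_0}$, and let $\xi'$ be the square root of its marginal on $R$. The projectors $O^0_z$ are mutually orthogonal, so this marginal commutes with every $\Pi^0_z$. Hence $\cP_0\xi'=\xi'$. There are at most $8^k$ hash values, so $\xi'$ has rank at most $8^k2^{-4k}N=2^{-k}N$. It follows that
\[
\|\cT\xi'\|_2^2=\frac{(\Tr\xi')^2}{N}\le2^{-k},
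\qquad
\|\cP_1\xi'\|_2^2=\|\cT\xi'\|_2^2+\|(\cP_1\cP_0-\cT)\xi'\|_2^2\le5\cdot2^{-k}.
\]
Apply Lemma~\ref{lem:guess}(i) to $\Psi'$, with $E$ trivial. It gives $\|A_1\Psi'\|\le\mu$, where $\mu=(5\cdot2^{-k})^{1/4}$. Therefore
\[
|\langle A_0\Psi,A_1\Psi\rangle|\le\|A_1A_0\Psi\|\,\|A_1\Psi\|\le\mu\sqrt{g_0g_1}\le\mu g .
\]
Finally,
\[
(2g)^2=\langle\Psi,(A_0+A_1)\Psi\rangle^2\le\|(A_0+A_1)\Psi\|^2\le2g+2\mu g .
\]
So $g\le(1+\mu)/2\le\frac12+2^{-k/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The dimension bound is Lemma~\ref{lem:real}.

Both bases are real, so \textsf{Test}$(n)$ has an equivalent entangled form. The tester feeds halves of $2n$ maximally entangled pairs of qubits, and keeps the other halves in $R$. It then chooses $\theta$, sends the query, and compares the answer with the outcome of $\{\Pi^\theta_z\}$ on $R$. The pair sent with the query is in a fixed state.

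Consider any quantum model. Just before the query, the state of $R$ and the memory does not depend on $\theta$. For each $\theta$, the answer is the outcome of a POVM on the memory. An answer that is not a hash value can be replaced by any hash value without lowering the acceptance probability. So the model passes with probability at most the quantity $g$ of Lemma~\ref{lem:core}. If its error is at most $\epsilon$, then $g\ge1-\epsilon$.

(a) Lemma~\ref{lem:core}(i) gives entanglement fidelity at least $4g^2-3\ge1-8\epsilon$. If the model uses fewer than $2n$ qubits, Lemma~\ref{lem:core}(ii) gives $\epsilon\ge1/16$. Conversely, storing the current block gives an exact model with $2n$ qubits.

(b) If the model uses at most $2n-4k$ qubits, Lemma~\ref{lem:core}(iii) gives $\epsilon\ge\frac12-2^{-k/4}$.

(c) Run the entangled test $r$ times in succession, and accept only if every round accepts. The process $\HH_k$ always passes. Suppose that a model uses fewer than $2n$ qubits. Conditioned on any results of the earlier rounds, Lemma~\ref{lem:core}(ii) bounds its probability of passing the next round by $15/16$. Its error is thus at least $1-(15/16)^r$. The last assertion follows because $Q(t,\epsilon)$ is nondecreasing in $t$ and is at most $2(t-1)$. \qed

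\section{Loss, noise and local environments}\label{app:noise}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
In the realization of Lemma~\ref{lem:real}, loss multiplies the map for \textsf{feed} by $1-p$, and adds an output whose map is $p\Tr(\sigma)$ times the identity. Depolarization composes $\KK$ with a linear map on the input. Neither increases the dimension.

(a) For the upper bound, store the surviving pairs, and give up if there are more than $(1-p)n+n^{2/3}$ of them. The losses do not depend on the tester, so by Hoeffding's inequality the error tends to zero.

For the lower bound, put $n_0=\lceil(1-p)n-n^{2/3}\rceil$. Run the entangled test. Reject if fewer than $n_0$ pairs are reported to survive, and otherwise check the hash of the surviving pairs. The true process passes with probability $1-o(1)$.

Take a model with fewer than $2n_0$ qubits, and condition on a report with $n'\ge n_0$ survivors. Let $R$ consist of their partners, so that $N=4^{n'}$. The conditional state of $R$ and the memory has Schmidt number at most $N/2$, and it does not depend on $\theta$. By Lemma~\ref{lem:core}(ii), the model passes with probability at most $15/16$, however it chooses its reports. For large $n$ its error exceeds $\epsilon$.

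(b) Put $n=\lfloor1/(32\delta)\rfloor-1$. The lower bound is trivial unless $n\ge1$. The noisy process passes \textsf{Test}$(n)$ with probability at least $1-(n+1)\delta\ge31/32$. A model with error below $1/32$ passes with probability above $15/16$, so it uses at least $2n$ qubits.

For the upper bound, the noise turns each step into a query with probability $2\delta/3$, independently of the tester. The probability that some block reaches length $\ell$ is therefore at most $te^{-2\delta\ell/3}$. Storing blocks up to length $\ell=\lceil\frac3{2\delta}\ln\frac t\epsilon\rceil$ gives error at most $\epsilon$.

(c) The output of a step depends only on the input of that step and on the sites in its backward light cone at the start of the step. These sites fit into a constant number $q$ of qubits. Fix $n$ with $2n>q$, and repeat the proof of Theorem~\ref{thm:main}(c), with these sites as the system $M$ in each round. The error is at least $1-(15/16)^{\lfloor t/(n+1)\rfloor}$.
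\end{proof}

\section{A process of dimension four}\label{app:four}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Take the qubit observables
\[
V_1=Z,\qquad V_2=\tfrac15(3Z+4X),\qquad V_3=\tfrac15(3Z+4Y),
\]
each with eigenvalues $\pm1$. On \textsf{feed}, the process appends one qubit to a block. On \textsf{query $i$}, it discards the incoming qubit, measures $V_i^{\otimes n}$ on the current block of length $n$, outputs the sign, and empties the block.

\emph{Realization.} Put $V_0=I$. Use vectors $(s_0,s_1,s_2,s_3)$, with $\rho=(1,1,1,1)$, and let $e$ select $s_0$. Feeding $\sigma$ multiplies $s_i$ by $\Tr(\sigma V_i)$. A query $i$ with outcome $\pm1$ maps the vector to $\frac12\Tr(\sigma)(s_0\pm s_i)\rho$.

\emph{Upper bound.} We use the sequential Clebsch--Gordan transform~\cite{BCH}. The model stores one irreducible representation of $U(2)$, and keeps its label in classical memory. When a qubit arrives, it decomposes the tensor product into irreducible representations, measures the new label, and keeps the resulting state. Each Kraus operator of this step intertwines the actions of $U(2)$. Measuring the image of $V_i$ in the stored representation therefore implements the same POVM on the block as measuring $V_i^{\otimes n}$. At most $t-1$ qubits are fed before the last step, so the stored space has dimension at most $t$.

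\emph{Lower bound.} We use the theorem of Bourgain and Gamburd~\cite{BG}. If finitely many elements of $SU(2)$ have algebraic entries and generate a dense subgroup, then the average of translation by these elements and their inverses has spectrum bounded away from $1$ on the mean-zero functions in $L^2(SU(2))$. By the Peter--Weyl theorem, the same gap holds in every nontrivial irreducible representation.

The matrices $\sqrt{-1}\,V_i$, for $i=1,2,3$, lie in $SU(2)$ and have algebraic entries. On the Bloch sphere, $V_1V_2$ and $V_1V_3$ act as rotations about the $y$ and $x$ axes, by an angle with cosine $-7/25$. By Niven's theorem this angle is an irrational multiple of $\pi$. So the subgroup is dense.

Let $n=t-1$, and let $R$ be a copy of the symmetric subspace of $n$ qubits, of dimension $t$. Under conjugation, the traceless operators on this subspace form a sum of nontrivial irreducible representations. Dephasing with respect to $V_i^{\otimes n}$ is the map $\frac12(\operatorname{id}+\operatorname{Ad}V_i^{\otimes n})$. Hence there is $c>0$, independent of $n$, such that the sum of the three dephasing maps is at most $3-c$ on traceless operators. The same holds for the transposed observables.

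The tester feeds one half of a maximally entangled state between the symmetric subspace and $R$. It sends a uniform query $i$, and compares the answer with the transposed observable on $R$. The true process always passes. For a model with error at most $\epsilon$, Lemma~\ref{lem:guess}(i) gives
\[
3(1-\epsilon)^2\le\sum_{i=1}^3g_i^2\le3-c(1-F).
\]
Thus $F\ge1-6\epsilon/c$, which is at least $1/2$ when $\epsilon\le\epsilon_0:=c/12$. Lemma~\ref{lem:guess}(ii) and (F3) give $2^q\ge t/2$.
\end{proof}

\section{Spectral reconstruction for processes}\label{app:learn}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
For a word $w$, put $\Omega_w=(p(u_iwv_j))_{ij}$. Factoring the Hankel matrix through a minimal realization shows that
\[
\KK_a=\Omega_a\Omega^{-1},\qquad e=(p(u_i))_i,\qquad\rho=(p(v_j))_j\,\Omega^{-1}
\]
is a realization, and that
\begin{equation}\label{eq:words}
\KK_{w_1}\cdots\KK_{w_s}=\Omega_w\Omega^{-1}\qquad\text{for every word }w=w_1\cdots w_s.
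\end{equation}
For small $\zeta>0$, the finitely many probabilities defining $\rho,\KK,e$ can be estimated to accuracy $\zeta$ from $O(\zeta^{-2})$ experiments, with success probability $0.99$. Substituting them gives estimates $\hat\rho,\hat\KK,\hat e$ with entrywise errors $O(\zeta)$.

Identify multilinear expressions on $s$ steps with their Choi operators. For a Hermitian such operator $U$, define the order norm
\[
\|U\|_{\rm o}=\inf\{c\ge0:\ -c\Upsilon\le U\le c\Upsilon\text{ for the Choi operator }\Upsilon\text{ of some $s$-step process}\}.
\]
It obeys the triangle inequality, because processes form a convex set. It is submultiplicative under tensor products, because running two processes in succession gives a process. The acceptance probability of a tester is a positive functional that is at most one on processes, so its absolute value on $U$ is at most $\|U\|_{\rm o}$. For a matrix of such operators, use the sum of the norms of the entries.

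The map $w\mapsto p(u_iwv_j)$, on words of length $s$, has norm at most one. Indeed, its Choi operator is positive. It is dominated by that of the process which first sends the states of $u_i$, ignores the outputs, and then runs for $s$ steps. By~\eqref{eq:words}, there is thus a constant $C$ with $\|\KK^s\|_{\rm o}\le C$ for every $s\ge0$.

Put $\Delta=\|\hat\KK-\KK\|_{\rm o}=O(\zeta)$. Expand $\hat\KK^t$ according to the positions at which $\hat\KK-\KK$ occurs. A term with $j$ such positions contains $j+1$ powers of $\KK$, so
\[
\|\hat\KK^t-\KK^t\|_{\rm o}\le\sum_{j=1}^t\binom tjC^{j+1}\Delta^j=C\big((1+C\Delta)^t-1\big).
\]
Including the boundary vectors, we get $\|\hat\rho\hat\KK^t\hat e-\rho\KK^te\|_{\rm o}=O(t\zeta)$ whenever $t\zeta$ is small. It suffices to take $\zeta$ equal to a small constant times $\epsilon/t$.
\end{proof}

\end{document}
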